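# Any Constant Gain over the Privacy–Accuracy Trade-off of One-Round, Linearly Decoded Secure Multiplication Yields Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an honest majority, differentially private secure multiplication obeys the trade-off $1+\mathtt{SNR}_a\le(1+\mathtt{SNR}_p)^2$. The known proof covers additive noise and does not address cryptographic encodings. We study one-round schemes with arbitrary efficient encoders and node computations, privacy against efficient coalitions of $\mathsf T$ nodes, and a linear decoder that reads at most $2\mathsf T$ nodes. Privacy is measured against all efficient estimators, and the inputs have bounded fourth moments. We prove that a scheme beating the trade-off by any constant, however small, yields two-message semi-honest oblivious transfer. The reduction is black-box, needs no setup beyond copies of the scheme's own, and is secure for all large security parameters. In the same model, for every function of two independent inputs from fixed finite sets, we find the optimal information-theoretic error under $\epsilon$-differential privacy, with erasures and adversaries. Any constant gain over it has the same consequence.

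## I. Introduction

Two owners hold numbers $A$ and $B$ and want $\mathsf N$ nodes, any $\mathsf T$ of which may collude, to compute $AB$. With $2\mathsf T+1$ nodes this can be done exactly and privately [4]. For $\mathsf T<\mathsf N\le2\mathsf T$, Cadambe, Devulapalli, Jeong and Calmon [2] found the optimal trade-off $1+\mathtt{SNR}_a=(1+\mathtt{SNR}_p)^2$. In words, if the colluders' mean square error on each input is $d$, the decoder's mean square error on the product is $d^2$. Hu and Cadambe [1] attained this trade-off with $\mathsf E$ erasures and $\mathsf A$ adversaries whenever $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$.

The converse behind these results assumes that each share is an input plus noise and that each node multiplies two numbers. A designer could also use pseudorandom masks, hash functions or encryption. Is the trade-off the price of losing the honest majority, or only the price of one class of codes?

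We show that in one round, with a linear decoder, the trade-off cannot be improved by any constant without constructing oblivious transfer (OT). OT is complete for secure computation. It has no black-box construction from one-way functions, or even from public-key encryption [18], [19]. Our threshold is exactly the value that can be reached without cryptography. The result extends to every function of two inputs from fixed finite sets.

The difficulty is that a scheme just past the threshold is both very leaky and very noisy. To exploit its small advantage, one would like to know the colluders' best estimator. Among polynomial-time algorithms there need not be a best one. Our receiver instead guesses, on constantly many samples, random signs that behave as if they were correlated with that estimator's error. Since the two owners encode independently, she can check by herself whether the guess makes the transfer correct and safe for the sender. Against every efficient attacker, the guess also protects her with constant probability.

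*Related works:* Hu and Cadambe [3] treat more multiplicands with additive noise. They also interpret the optimal error as a product of two estimation residuals, which we use in Section V. Splitting the nodes into two coalitions is a standard device [2], [15].

Computational differential privacy (DP) is defined in [6], and it can be more accurate than statistical DP for two parties [7]. For Boolean functions, beating the statistical optimum implies one-way functions [8]. For XOR, optimal accuracy implies OT [9]. An advantage of a sufficiently large constant times $\epsilon^2$ implies infinitely-often key agreement [10], and in fact OT [11]. For inner products of length $n$, error $o(\sqrt n)$ implies key agreement [12], and error about $n^{1/6}$ implies OT [13]. The last paper asks for a characterization that covers more functions, or all of them.

These OT results allow interaction, which we do not, but they lose a constant or polynomial factor relative to the statistical optimum. Ours loses nothing and covers all finite functions. For one-round schemes with full privacy and negligible error, Boyle et al. [14] derive non-interactive key exchange.

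Our proof uses an energy-increment argument in the style of [20], which is related to the forecasters of [10]. The amplification steps come from [21]–[25].

*Notations:* Sans-serif symbols are system parameters, and $[n]=\{1,\dots,n\}$. We write $|v|$ for the Euclidean norm, $\|V\|=(\mathbb E|V|^2)^{1/2}$, $\|H\|_F$ for the Frobenius norm, and $\succeq$ for the semidefinite order. The security parameter is $\kappa$, and constants do not depend on it. *Efficient* means probabilistic polynomial time in $\kappa$. *Negligible* means $\kappa^{-\omega(1)}$.

## II. System Model and Main Results

### A. System Model

The parameters $\mathsf N,\mathsf T,\mathsf E,\mathsf A$ are constants, and $\mathsf N'=\mathsf N-\mathsf E-2\mathsf A\ge1$. Two owners hold independent, efficiently sampled inputs $x$ and $y$. These determine efficiently computable vectors $A=A(x)$ and $B=B(y)$ in $\mathbb Q^m$, where $m$ is constant. The target is $\langle A,B\rangle$.

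Multiplication is the case $m=1$. Any rational-valued function $f(x,y)$ on finite sets also has this form: take $A$ to be the indicator vector of $x$ and $B=f(\cdot,y)$.

A *one-round scheme* $\mathcal C$ consists of efficient algorithms for the following steps.

- An optional setup publishes a string $\mathrm{pp}$, independent of the inputs.
- Each owner uses private coins to encode its input into $\mathsf N$ arbitrary strings, and sends one to each node.
- Each node computes a rational vector from $\mathrm{pp}$ and its two shares. Any coins it needs are included in the shares.
- For each set $\mathcal S$ of $\mathsf N'$ nodes, a public affine map turns their outputs into an estimate $\tilde C_{\mathcal S}$.

The last step follows [1], where the decoder selects $\mathsf N'$ reliable outputs and combines them linearly.

**Definition 1 (Mean square error).** A scheme may designate an *overflow* event of probability $o(1)$. Its error is

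$$\mathtt{MSE}(\mathcal C)=\max_{\mathcal S}\limsup_{\kappa\to\infty}\mathbb E\big[(\tilde C_{\mathcal S}-\langle A,B\rangle)^2\,\mathbf 1_{\text{no overflow}}\big].$$

An empty overflow event gives the ordinary mean square error. Allowing rare overflows strengthens our converse results.

**Definition 2 (Estimation privacy).** Let $\mathcal P_A,\mathcal P_B$ be nonempty sets of positive semidefinite matrices. An *estimator* $\hat A$ is an efficient algorithm that reads $\mathrm{pp}$ and the shares of $x$ at a set of at most $\mathsf T$ nodes, and whose output is bounded by a constant. The scheme is *$(\mathcal P_A,\mathcal P_B)$-private* if, for every estimator and every constant $\delta>0$,

$$\mathbb E[(A-\hat A)(A-\hat A)^T\mid\mathrm{pp}]\succeq\Sigma-\delta I\quad\text{for some }\Sigma\in\mathcal P_A,$$

except with negligible probability over $\mathrm{pp}$. The same must hold for $B$ and $\mathcal P_B$.

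For scalars with second moments at most $\eta$, the scheme has *computational privacy SNR at most* $\mathtt{SNR}_p$ if this holds with $\mathcal P_A=\mathcal P_B=\{\eta/(1+\mathtt{SNR}_p)\}$. This is the notion of [1], [2], with efficient estimators in place of linear ones.

**Definition 3 (Computational $\mathsf T$-node $\epsilon$-DP).** Fix $\epsilon>0$ and a symmetric adjacency relation on inputs. Numbers are adjacent if they differ by at most 1. For any $\mathsf T$ nodes, let $V_x$ consist of $\mathrm{pp}$ and their shares of $x$. For all fixed adjacent $x,x'$ and every efficient $D$, we require

$$\mathbb P[D(V_x)=1]\le e^\epsilon\,\mathbb P[D(V_{x'})=1]+\mathrm{negl}(\kappa),$$

and likewise for $y$. The privacy is *statistical* if this also holds for unbounded $D$.

**Definition 4 (Two-message OT).** A receiver holding a bit $c$ sends one message, and a sender holding bits $\mu_0,\mu_1$ replies. The receiver obtains $\mu_c$ except with negligible probability. Her message computationally hides $c$. Her whole view, including her coins, computationally hides $\mu_{1-c}$. Both parties follow the protocol.

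### B. Main Results

**Theorem 1.** *Let $\mathsf N'\le2\mathsf T$. Let $A,B$ take values in fixed finite subsets of the unit ball, and let all matrices in $\mathcal P_A,\mathcal P_B$ have trace at most 1. Suppose that a $(\mathcal P_A,\mathcal P_B)$-private one-round scheme satisfies*

$$\mathtt{MSE}(\mathcal C)<D^*\triangleq\inf_{\Sigma\in\mathcal P_A,\ \Sigma'\in\mathcal P_B}\operatorname{tr}(\Sigma\Sigma').\tag{1}$$

*Then two-message OT exists. It uses $\mathcal C$ as a black box, with independent copies of its setup. If that setup is absent or is a uniformly random string, the OT needs no setup.*

*Proof:* See Sections III and IV.

Let $\sigma^*(\epsilon)^2$ be the least variance of an additive $\epsilon$-DP noise on $\mathbb R$. Geng and Viswanath [5] give a closed form for it, which is continuous in $\epsilon$.

**Theorem 2 (Multiplication).** *Let $\mathsf N'\le2\mathsf T$. The conclusion of Theorem 1 holds if a one-round multiplication scheme satisfies either of the following.*

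*(a) The inputs have second moments at most $\eta$ and uniformly bounded fourth moments, the computational privacy SNR is at most $\mathtt{SNR}_p$, and*

$$\mathtt{MSE}(\mathcal C)<\frac{\eta^2}{(1+\mathtt{SNR}_p)^2}.$$

*(b) The scheme accepts every fixed pair of dyadic rationals for large $\kappa$ and is computationally $\mathsf T$-node $\epsilon$-DP. The supremum of its error over such pairs is less than $\sigma^*(\epsilon)^4$.*

*Proof:* See Section V-C.

Now let $x,y$ have fixed distributions with rational probabilities on finite sets, and let $f$ be rational-valued. Define

$$D_\epsilon(f)=\inf_{Q,Q'}\big\|f-\mathbb E[f\mid Q,y]-\mathbb E[f\mid x,Q']+\mathbb E[f\mid Q,Q']\big\|^2.\tag{2}$$

Here $Q$ and $Q'$ are the outputs of independent, finite-valued $\epsilon$-DP mechanisms applied to $x$ and $y$.

**Theorem 3 (Every finite function).** *Let $\mathsf T+\mathsf E+2\mathsf A+1\le\mathsf N\le2\mathsf T+\mathsf E+2\mathsf A$. One-round schemes for $f$ satisfy the following.*

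*(a) For every $\delta>0$, some statistically $\mathsf T$-node $\epsilon$-DP scheme, without setup or overflow, has error at most $D_\epsilon(f)+\delta$. Its estimate can be recovered despite $\mathsf E$ erasures and $\mathsf A$ arbitrary outputs.*

*(b) No statistically $\mathsf T$-node $\epsilon$-DP scheme has error below $D_\epsilon(f)$.*

*(c) If a computationally $\mathsf T$-node $\epsilon$-DP scheme has error below $D_\epsilon(f)$, then the conclusion of Theorem 1 holds.*

*Proof:* See Section V-B.

*Remark 1:* Writing $\mathtt{MSE}=\eta^2/(1+\mathtt{SNR}_a)$, the hypothesis of Theorem 2(a) is exactly $1+\mathtt{SNR}_a>(1+\mathtt{SNR}_p)^2$. The constant in Theorem 2(b) is the limit, as $\eta\to\infty$, of the DP error in [1]. For a particular finite prior, the right threshold is $D_\epsilon(f)$. It can be smaller than the additive-noise value, because nonlinear mechanisms are allowed.

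*Remark 2:* Under standard assumptions, schemes satisfying (1) exist. Assume learning with errors with a superpolynomial modulus-to-noise ratio, and allow a public setup. Two parties can then each publish one input-hiding message and compute additive shares of a product of bits, modulo a superpolynomial number [16], [17]. A public random offset lifts these to integer shares, with negligible overflow probability. Split each input additively among $\mathsf T+1$ nodes and apply this procedure, bit by bit, to every cross term. For $\mathsf N=\mathsf T+1$ and $\mathsf E=\mathsf A=0$, this gives error zero with computationally hidden inputs.

## III. Proposed Transfer Protocol

Fix a decoding set $\mathcal S$ and split it into sets $\mathcal S_1,\mathcal S_2$ of at most $\mathsf T$ nodes each. Let the *state* $\alpha$ consist of the first owner's input and coins, and let $X=X(\alpha)$ be its shares for $\mathcal S_2$. Let $\beta$ be the second owner's state, and let $Y=Y(\beta)$ be its shares for $\mathcal S_1$. Since decoding is affine,

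$$\tilde C_{\mathcal S}=k(\alpha,\beta)\triangleq U(\alpha,Y)+W(\beta,X)\tag{3}$$

for efficiently computable $U$ and $W$. Given $\mathrm{pp}$, the states are independent, and anyone can sample them.

Let $e(\alpha,\beta)$ equal $k-\langle A,B\rangle$ outside the overflow event and zero on it. Put $k^\circ=\langle A,B\rangle+e$.

### A. Illustrative Example

This subsection is motivation only. Let $m=1$. Suppose that no estimator has mean square error below $d$, while $\|e\|<d$. Pretend that the receiver knows a best estimator $\hat A(X)$, and set $w=(A-\hat A)/\|A-\hat A\|$.

She samples states $\alpha_1,\dots,\alpha_n$ and gives each a random sign $s_i$ with mean $w(\alpha_i)/C$, for a large constant $C$. Since $\hat A$ is optimal, $s_i$ looks uniform given $X_i$. Yet

$$r(\beta)=\frac Cn\sum_i s_ik(\alpha_i,\beta)\approx\|A-\hat A\|\,B+\mathbb E_\alpha[we].$$

The first term cannot be estimated from $Y$ with root mean square error below $d$. The second has norm less than $d$. So $r(\beta)$ is somewhat unpredictable from $Y$.

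The receiver publishes each $X_i$ with the sign $(-1)^cs_i$, which hides $c$. By (3), the parties obtain additive shares of $(-1)^cr(\beta)$. If the sender has an approximate description of $r$, he can compute the two possible values of her share. She knows one of them and cannot reliably predict the other.

The actual protocol draws the signs uniformly and tests the outcome. The estimator appears only in the proof.

### B. General Protocol

Put $\lambda=\sqrt{D^*}\le1$. Choose positive rationals $\lambda_0,g$ with $\mathtt{MSE}(\mathcal C)<\lambda_0^2$ and $\lambda_0+10g\le\lambda$. Let $\xi\le g^2/(320m)$ be the reciprocal of a positive integer, and set

$$q=16\xi,\qquad C=2m/g,\qquad n=\lceil128C^2m/\xi^2\rceil.$$

Fix a finite rational $g$-net inside the Frobenius unit ball of $m\times m$ matrices. Let $\mathcal H$ consist of its members $H$ that satisfy

$$\operatorname{tr}(H\Sigma'H^T)\ge(\lambda-3g)^2\quad\text{for all }\Sigma'\in\mathcal P_B.$$

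For $H\in\mathcal H$ and every bounded efficient $\varphi(\mathrm{pp},Y)$, except with negligible probability over $\mathrm{pp}$,

$$\|\varphi-HB\|\ge\lambda-4g\quad\text{conditionally on }\mathrm{pp}.\tag{4}$$

To see this, let $\hat B=H^+\varphi$, where $H^+$ is the pseudoinverse. Then $|\varphi-HB|\ge|H(\hat B-B)|$. Definition 2 with $\delta=g^2$ bounds the mean square of the right side below by $(\lambda-3g)^2-g^2$.

Let $\psi$ be the triangle wave of period 4 with $\psi(t)=t$ on $[-1,1]$, applied coordinatewise. It is 1-Lipschitz and fixes $HB$. For $v\in\mathbb R^m$, put

$$\rho(v)=\frac1{4m}\sum_{j=1}^m\operatorname{dist}(v_j,8\mathbb Z)\in[0,1].$$

A random *hash* is $h(v)=\lfloor(v_j+t)/4\rfloor\bmod2$, with $j$ uniform in $[m]$ and $t$ uniform in $4\xi\mathbb Z\cap[0,8)$. Rounding $v$ down to the grid $4\xi\mathbb Z^m$ does not change $h(v)$. Two grid points $v,v'$ have different hashes with probability exactly $\rho(v-v')$. Hence, for all $v,v'$,

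$$\big|\mathbb P[h(v)\ne h(v')]-\rho(v-v')\big|\le\xi.\tag{5}$$

**The receiver's message, on input $c$.**

1. Sample independent states $\alpha_1,\dots,\alpha_{2n}$ and uniform vectors $s_1,\dots,s_{2n}\in\{\pm1\}^m$. Define
$$r(\beta)=\frac Cn\sum_{i\le n}s_ik(\alpha_i,\beta),\qquad\tilde r(\beta)=\frac Cn\sum_{i>n}s_ik(\alpha_i,\beta).$$
2. Using $\kappa$ privately sampled states $\beta$, estimate $\|\psi(\tilde r)-HB\|$ for each $H\in\mathcal H$, and estimate $\mathbb E_\beta\,\rho(r-\tilde r)$. *Accept* if the first estimate is at most $\lambda_0+3g$ for some $H$ and the second is at most $2\xi$. Call the first such $H$ the *certificate*.
3. On acceptance, send $(X_i,(-1)^cs_i)_{i\le n}$ and $(\alpha_i,s_i)_{i>n}$. Otherwise, send $c$ in the clear.

The sampled quantities are bounded, so Hoeffding's inequality applies. Except with probability $2^{-\Omega(\kappa)}$, acceptance with certificate $H$ implies

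$$\|\psi(\tilde r)-HB\|\le\lambda_0+4g,\qquad\mathbb E_\beta\,\rho(r-\tilde r)\le3\xi.\tag{6}$$

With the same exception, she accepts whenever these two quantities are at most $\lambda_0+2g$ and $\xi$.

**A trial, after acceptance.** The sender samples a fresh state $\beta$ and hash $h$, and sends $(Y,h)$. The receiver and the sender respectively compute

$$\bar U=\frac Cn\sum_{i\le n}(-1)^cs_iU(\alpha_i,Y),\qquad\bar W=\frac Cn\sum_{i\le n}(-1)^cs_iW(\beta,X_i).$$

The sender needs only the signs as he received them. By (3), $\bar U+\bar W=(-1)^cr(\beta)$. He can also evaluate $\tilde r(\beta)$, and he forms two key bits

$$K_b=h\big((-1)^b\tilde r(\beta)-\bar W\big),\qquad b\in\{0,1\}.$$

Any number of independent trials can answer one message. We call $\mathrm{pp}$, together with the receiver's input and coins, the *context*.

### C. Accuracy Analysis

**Lemma 1.** *In an accepting context satisfying (6), $\mathbb P[h(\bar U)\ne K_c]\le q/4$.*

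*Proof:* The two arguments of $h$ differ by $\pm(r-\tilde r)$. By (5) and (6), the probability is at most $4\xi=q/4$. ∎

### D. Privacy Analysis

**Lemma 2 (Sender).** *Let $D$ be an efficient predictor of $K_{1-c}$ from the context and $(Y,h)$. The accepting contexts in which $D$ errs with probability less than $q$ have negligible probability.*

*Proof:* First fix an accepting context that satisfies (6) with certificate $H$, and in which $D$ errs with probability at most $2q$. We have $K_{1-c}=h(v)$, where

$$v=\bar U-(-1)^c(r+\tilde r).$$

Given $Y$, run $D$ on each of the constantly many hashes. Choose a grid point $\hat v\in[0,8)^m$ whose hashes agree best with the answers. The hashes of $\hat v$ and $v$ differ at most twice as often as $D$ errs. By (5), $\mathbb E\rho(\hat v-v)\le4q+\xi$.

Put $v'=(-1)^c(\bar U-\hat v)$ and $\varphi=\psi(v'/2)$. Both can be computed from the context and $Y$. By (6),

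$$\mathbb E\rho(v'-2\tilde r)\le4q+4\xi\le5q.$$

Since $\psi$ is 1-Lipschitz, 4-periodic and bounded by 1, we have $|\varphi-\psi(\tilde r)|^2\le4m\,\rho(v'-2\tilde r)$. Therefore $\|\varphi-\psi(\tilde r)\|^2\le20mq\le g^2$, and

$$\|\varphi-HB\|\le\lambda_0+5g\le\lambda-5g.\tag{7}$$

Now suppose that the lemma fails. Then there are $H\in\mathcal H$ and a polynomial $p$ such that the following holds for infinitely many $\kappa$. With probability at least $1/p$ over $\mathrm{pp}$, fresh receiver coins have probability at least $1/p$ of giving certificate $H$ and prediction error below $q$.

On input $(\mathrm{pp},Y)$, sample $\kappa p$ contexts for this $\mathrm{pp}$. Estimate the error of $D$ in each by simulating trials. For the setups just described, this finds a context of the kind fixed above, except with negligible probability. Output the corresponding $\varphi$, or zero if none is found. The search is independent of $Y$, so (7) contradicts (4). ∎

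**Lemma 3 (Receiver).** *There is a constant $p_0>0$ with the following property. For uniform $c$, every efficient predictor of $c$ from $\mathrm{pp}$ and the receiver's message errs with probability at least $p_0$, for all large $\kappa$.*

*Proof:* Fix a predictor $D$. We construct a biased law for the signs under which the receiver usually accepts and $D$ often errs. We then compare it with the uniform law.

*Step 1: Labels that record what $D$ can learn.* Put $M=4n^216^n$. Define randomized algorithms $L_0,\dots,L_M$ on input $(\mathrm{pp},X)$. The label $L_0$ is constant. The label $L_{j+1}(X)$ consists of $L_j(X)$ and, for each $i\in[n]$, the record of the following independent experiment.

- Put $X$ in position $i$, and sample the other $2n-1$ states.
- Sample $2n$ uniform sign vectors. Run $D$ on the message in the accepting format with these as the published signs.
- Record the answer of $D$, all the signs, and the values of $A$ and $L_j$ for the other $2n-1$ states.

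Each $L_j$ is efficient, because the recursion has constant depth and branching. Its range is finite and independent of $\kappa$.

Fix a finite rational $(g/2)$-net of the unit ball. Finitely many estimators are obtained by applying a net-valued lookup table to some $L_j$. Call $\mathrm{pp}$ *good* if:

- all these estimators satisfy Definition 2 with $\delta=g^2/2$;
- $\mathbb E[e^2\mid\mathrm{pp}]\le\lambda_0^2$; and
- the conditional overflow probability is at most the square root of the unconditional one.

By Markov's inequality, for large $\kappa$ the setup is good with probability at least a constant $\pi_0>0$ that does not depend on $D$. Fix a good setup.

The vectors $\mathbb E[A\mid L_j]$ form a martingale in the unit ball. So some $j<M$ satisfies

$$\big\|\mathbb E[A\mid L_{j+1}]-\mathbb E[A\mid L_j]\big\|\le M^{-1/2}.\tag{8}$$

Set

$$z=A-\mathbb E[A\mid L_j],\qquad\Sigma=\mathbb E[zz^T],\qquad w=(\Sigma+g^2I)^{-1/2}z.$$

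Then $|w|\le2/g$ and $\mathbb E[ww^T]\preceq I$. Rounding $\mathbb E[A\mid L_j]$ to the net gives one of the listed estimators. Its error matrix is at most $\Sigma+(g^2/4)I$, since the cross terms vanish. Hence $\Sigma\succeq\Sigma_0-g^2I$ for some $\Sigma_0\in\mathcal P_A$.

*Step 2: The residual supplies a certificate.* Let

$$H^*=\mathbb E[wA^T]=(\Sigma+g^2I)^{-1/2}\Sigma.$$

Then $\|H^*\|_F^2\le\operatorname{tr}\Sigma\le1$, and

$$H^{*T}H^*=\Sigma^2(\Sigma+g^2I)^{-1}\succeq\Sigma-g^2I\succeq\Sigma_0-2g^2I.$$

For every $\Sigma'\in\mathcal P_B$, this gives

$$\operatorname{tr}(H^*\Sigma'H^{*T})\ge\lambda^2-2g^2\ge(\lambda-2g)^2.$$

The map $H\mapsto\|H\Sigma'^{1/2}\|_F$ is 1-Lipschitz. So a net point $H$ within distance $g$ of $H^*$ belongs to $\mathcal H$.

Averaging over $\alpha$ and its label, define

$$r^*(\beta)=\mathbb E[w\,k^\circ(\alpha,\beta)\mid\beta]=H^*B+\mathbb E[w\,e(\alpha,\beta)\mid\beta].$$

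Since $\mathbb E[ww^T]\preceq I$, Cauchy–Schwarz gives $|\mathbb E[we\mid\beta]|^2\le\mathbb E[e^2\mid\beta]$. Consequently,

$$\|r^*-HB\|\le\lambda_0+g.\tag{9}$$

*Step 3: Under the biased law, the receiver accepts.* Attach an independently generated label $L_j$ to each of her $2n$ states. This defines $z_i$ and $w_i$. Put $u_i=\langle s_i,w_i\rangle/C\in[-1,1]$. Let $\mathbb P^*$ have density

$$\prod_{i=1}^{2n}(1+u_i)\le4^n\tag{10}$$

with respect to the true law. Under $\mathbb P^*$ the samples remain independent, the states and labels keep their distribution, and $Cs_i$ has conditional mean $w_i$.

Let $r^\circ,\tilde r^\circ$ be $r,\tilde r$ with $k^\circ$ in place of $k$. Each is an average of $n$ independent functions of $\beta$ with mean $r^*$. Since $\|k^\circ\|\le2$, each has expected squared distance at most $4C^2m/n$ from $r^*$. By Markov's inequality, both are within $\xi$ of $r^*$ with probability at least $15/16$. In that case (9) gives

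$$\|\psi(\tilde r^\circ)-HB\|\le\lambda_0+g+\xi,\qquad\mathbb E_\beta\,\rho(r^\circ-\tilde r^\circ)\le\xi/2.$$

With probability $1-o(1)$, overflow affects only an $o(1)$ fraction of the states $\beta$. It then changes these two bounded statistics by $o(1)$. Thus $\mathbb P^*[\text{accept}]\ge7/8$ for large $\kappa$.

*Step 4: Under the biased law, $D$ errs.* Give $D$ the message in the accepting format, whether or not the test passes. Let $F=(-1)^D$. From now on, use the published signs as the variables $s_i$. When $c=1$, this replaces $u_i$ by $-u_i$ in (10) for $i\le n$. Changing one factor at a time gives

$$\mathbb E^*[F\mid c=0]-\mathbb E^*[F\mid c=1]=\sum_{i\le n}\mathbb E[2u_iFG_i].$$

On the right the signs are uniform, and $G_i\in[0,4^n]$ is a product of factors $1\pm u_l$ over $l\ne i$.

Write $2u_iFG_i=\langle z_i,\Theta_i\rangle$, where

$$\Theta_i=\frac2C\,FG_i\,(\Sigma+g^2I)^{-1/2}s_i,\qquad|\Theta_i|\le4^n.$$

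The vector $\Theta_i$ is a function of the $i$-th record in $L_{j+1}(X_i)$. By (8), each summand has absolute value at most $4^nM^{-1/2}$. The sum is therefore at most $1/2$, and

$$\mathbb P^*[D\text{ errs}]\ge\tfrac12-\tfrac18=\tfrac38.$$

Steps 3 and 4 give $\mathbb P^*[\text{accept and }D\text{ errs}]\ge1/4$. By (10), this event has true probability at least $4^{-n-1}$. On it, $D$ received the actual message. Take $p_0=\pi_04^{-n-1}$. ∎

## IV. Error Correction and Privacy Amplification

The receiver's privacy in Lemma 3 is very weak. This is harmless because her message can be reused. We first make the error and the sender's leakage negligible, at no cost to her, and then amplify her privacy.

### A. The XOR Lemma

Let a context be efficiently sampled. Given it, let a view $V$ and a bit $Z$ be efficiently sampled. Call $Z$ *$\theta$-hidden* if every efficient $D$, reading the context and $V$, satisfies

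$$\mathbb E[(-1)^{D+Z}\mid\text{context}]\le\theta$$

outside a set of contexts of negligible probability. We need Yao's XOR lemma in the following form. The proof is Levin's [21], [22], and we recall it to show that it works separately in each context.

**Lemma 4.** *Let $0<\theta<\theta_1<1$ be constants, and let $Z$ be $\theta$-hidden. Take $\ell\le\mathrm{poly}(\kappa)$ independent copies of $(V,Z)$ in one context. For every polynomial $p$, the parity of the $\ell$ bits is $(\theta_1^\ell+1/p)$-hidden.*

*Proof:* Fix $\theta_2\in(\theta,\theta_1)$ and a small constant $\zeta>0$. Consider a context in which a $\pm1$-valued predictor $F$ has correlation at least $\gamma=\theta_1^\ell+1/p$ with the parity. The function

$$G(v)=\mathbb E\big[F(v,V_2,\dots,V_\ell)(-1)^{Z_2+\dots+Z_\ell}\big]$$

can be efficiently estimated to within $\zeta\gamma$.

Sample polynomially many views $v$. If an estimate certifies $|G(v)|\ge\gamma/\theta_1$, fix this $v$, adjust the sign of $F$, and repeat with $\ell-1$ and $\gamma/\theta_1$. This cannot happen $\ell$ times, since the initial $\gamma$ exceeds $\theta_1^\ell$.

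When the search fails, we have $\mathbb P[|G(V)|>\gamma/\theta_2]\le\zeta\gamma$, except with negligible probability. Output a random sign whose mean is the estimate of $\theta_2G(V)/\gamma$, clipped to $[-1,1]$. Its correlation with $(-1)^Z$ is at least $\theta_2-2\zeta-o(1)>\theta$. Since $Z$ is $\theta$-hidden, such contexts have negligible probability. ∎

### B. Proof of Theorem 1

*1) Correctness and the sender's privacy.* If the receiver sends $c$ in the clear, the sender returns $\mu_c$. Otherwise he encrypts each $\mu_b$ using the keys $K_b$, with separate trials for the two values of $b$. The encryption is the polarization procedure of [23], [24]. The following statements concern accepting contexts, which can be recognized efficiently.

By Lemma 1, the receiver's guess has correlation at least $1-q/2$ with $K_c$. By Lemma 2, $K_{1-c}$ is $(1-2q)$-hidden. Put $\theta_1=1-3q/2$, so that

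$$1-2q<\theta_1<(1-q/2)^2.$$

We can therefore choose $\ell=O(\log\kappa)$ such that $R=\lceil\kappa(1-q/2)^{-2\ell}\rceil$ satisfies $R\theta_1^\ell\le1/8$. Note that $R$ is polynomial in $\kappa$.

To transmit a uniform bit under index $b$, the sender sends it $R$ times, each time masked by the parity of $\ell$ fresh keys $K_b$. For $b=c$, majority decoding fails with probability at most $e^{-\kappa/2}$. For $b=1-c$, Lemma 4 shows that each mask is $1/(4R)$-hidden.

Now replace the masks by uniform bits, one at a time. For a $\pm1$-valued test $F$, replacing a mask $Z$ changes the expectation by

$$\mathbb E\big[(-1)^Z(F(V,0)-F(V,1))/2\big].$$

This is the correlation of an efficient predictor with $Z$. Choosing the position of the replacement at random shows that the transmitted bit is $1/4$-hidden.

The sender transmits $\kappa$ uniform bits in this way and sends $\mu_b$ masked by their parity. The receiver decodes $\mu_c$ with negligible error. By Lemma 4, the mask on $\mu_{1-c}$ is indistinguishable from uniform. The resulting two-message protocol meets Definition 4 except for the receiver's privacy.

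*2) The receiver's privacy.* We use the reduction of [25]. Run $\kappa$ copies in parallel, with independent setups and uniform choices $c_1,\dots,c_\kappa$. The receiver also sends

$$c_0=c\oplus c_1\oplus\dots\oplus c_\kappa.$$

The sender draws bits $\nu_1,\dots,\nu_\kappa$ uniformly subject to $\bigoplus_i\nu_i=\mu_{c_0}$. In copy $i$ he offers the pair $(\nu_i,\ \nu_i\oplus\mu_0\oplus\mu_1)$.

The bits she selects are uniform subject to having parity $\mu_c$. The other bits are hidden, by part 1 and a hybrid argument. This proves correctness and the sender's privacy.

By Lemma 3, each $c_i$ is $(1-2p_0)$-hidden, where the context is empty and the setup is part of the view. By Lemma 4, their parity is indistinguishable from uniform. So $c$ is hidden.

If the setup is a uniformly random string, the receiver samples its copies and includes them in her message. Her predictors were already given these strings, so the analysis is unchanged. ∎

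## V. Differential Privacy Analysis

### A. From Differential Privacy to Estimation Privacy

Let $x$ have a fixed distribution on a finite set, with $|A|\le1$. Let $\mathcal P_A^\epsilon$ be the set of matrices $\mathbb E[\operatorname{Cov}(A\mid Q)]$, over finite-valued $\epsilon$-DP mechanisms $Q$ of $x$. Define $\mathcal P_B^\epsilon$ in the same way.

**Lemma 5.** *A computationally $\mathsf T$-node $\epsilon$-DP scheme is $(\mathcal P_A^\epsilon,\mathcal P_B^\epsilon)$-private. Under statistical DP, this also holds for computationally unbounded estimators.*

*Proof:* Fix an estimator and $\delta>0$. Round its output to a finite set of $J$ points, finely enough that its error matrix changes by at most $\delta/2$ in operator norm. Let $P(j\mid x)$ be the law of the rounded output given $\mathrm{pp}$.

Fix adjacent $x,x'$, a point $j$, and a constant $\zeta>0$. Put

$$v(\mathrm{pp})=P(j\mid x)-e^\epsilon P(j\mid x').$$

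A distinguisher can estimate $v(\mathrm{pp})$ by simulation, with error less than $\zeta/2$ except with negligible probability. Let it output 1 when this estimate exceeds $\zeta/2$ and the rounded estimator returns $j$ on the challenge. It violates the DP inequality by at least $\zeta\,\mathbb P[v>\zeta]-\mathrm{negl}(\kappa)$. So $v\le\zeta$ for all $x,x',j$, except with negligible probability.

With a small constant probability $\tau$, replace the output by a uniform one of the $J$ points. Choose $\tau$ so that the error matrix changes by at most $\delta/2$, and take $\zeta=(e^\epsilon-1)\tau/J$. The resulting mechanism $Q$ is exactly $\epsilon$-DP. Its error matrix dominates $\mathbb E[\operatorname{Cov}(A\mid Q)]$, as required. The same argument applies to unbounded estimators and distinguishers. ∎

### B. Proof of Theorem 3

Scale $f$ so that $f=\langle A,B\rangle$ with $|A|,|B|\le1$. For mechanisms $Q,Q'$, put $\hat A=\mathbb E[A\mid Q]$ and $\hat B=\mathbb E[B\mid Q']$. The expression inside (2) is $\langle A-\hat A,B-\hat B\rangle$. By independence,

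$$D_\epsilon(f)=\inf_{\Sigma\in\mathcal P_A^\epsilon,\ \Sigma'\in\mathcal P_B^\epsilon}\operatorname{tr}(\Sigma\Sigma').$$

Part (c) now follows from Lemma 5 and Theorem 1.

*Part (a).* Take nearly optimal mechanisms. After mixing in a little uniform noise and rounding, we may assume that their probabilities and the estimates $\hat A,\hat B$ are rational. Each owner sends its estimate to all nodes.

Each owner also shares every coordinate of its vector by Shamir sharing over the integers, as in [26]. After clearing denominators, a coordinate $a$ is shared through

$$p(t)=a+\frac1{\mathsf N!}\sum_{j=1}^{\mathsf T}R_jt^j,\qquad R_j\text{ independent and uniform in }[2^\kappa].$$

Node $i$ receives $p(i)$. For a set $\mathcal T$ of $\mathsf T$ nodes, the polynomial $\mathsf N!\prod_{i\in\mathcal T}(1-t/i)$ has integer coefficients and vanishes on $\mathcal T$. A change of $a$ can therefore be offset by shifting the $R_j$ by bounded integers. So the coalition's shares depend on $a$ only up to statistical distance $O(2^{-\kappa})$, and the scheme is statistically $\epsilon$-DP.

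Let $p_A,p_B$ be the vectors of sharing polynomials. Node $i$ outputs

$$\langle p_A(i),\hat B\rangle+\langle\hat A,p_B(i)\rangle-\langle\hat A,\hat B\rangle.$$

These are values of a polynomial of degree at most $\mathsf T$, whose constant term is

$$\langle A,B\rangle-\langle A-\hat A,B-\hat B\rangle.$$

Any $\mathsf N'\ge\mathsf T+1$ of them determine this term linearly, with the claimed error. The outputs form an exact Reed–Solomon codeword over $\mathbb Q$. Berlekamp–Welch decoding [27] therefore corrects $\mathsf E$ erasures and $\mathsf A$ errors.

*Part (b).* Use (3) and condition on $\mathrm{pp}$. Draw $\alpha_1,\alpha_2$ independently given $X$, and $\beta_1,\beta_2$ independently given $Y$. Then $\sum_{i,j}(-1)^{i+j}k(\alpha_i,\beta_j)=0$. Outside four overflow events,

$$\sum_{i,j}(-1)^{i+j}e(\alpha_i,\beta_j)=-\langle A_1-A_2,B_1-B_2\rangle.$$

The right side is bounded. Its second moment is $4\operatorname{tr}(\Sigma\Sigma')$, where $\Sigma=\mathbb E[\operatorname{Cov}(A\mid X)]$ and $\Sigma'=\mathbb E[\operatorname{Cov}(B\mid Y)]$.

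Given $(X,Y)$, center $e$ in each of its arguments. This leaves the left side unchanged, does not increase $\|e\|$, and makes the four terms orthogonal. So the left side has second moment at most $4\|e\|^2$.

By Lemma 5, $\operatorname{tr}(\Sigma\Sigma')\ge D_\epsilon(f)-2\delta$ for every fixed $\delta>0$, except with negligible probability. Averaging over $\mathrm{pp}$ proves (b). ∎

### C. Proof of Theorem 2

*Part (a).* Put $d=\eta/(1+\mathtt{SNR}_p)$ and fix a small $\zeta>0$. By the fourth-moment bound, we can clip and round $A,B$ to variables $A',B'$ in a fixed finite set, with $\|A-A'\|,\|B-B'\|\le\zeta$ for all $\kappa$.

Regard the unchanged scheme as a scheme for $A'B'$. Its root mean square error grows by at most $\zeta(2\sqrt\eta+\zeta)$. By the triangle inequality, it is private with $\mathcal P_A=\mathcal P_B=\{(\sqrt d-\zeta)^2\}$. For small $\zeta$, the strict inequality (1) still holds. Rescale and apply Theorem 1.

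*Part (b).* It suffices to find a finite prior under which every $\epsilon$-DP mechanism leaves mean square error nearly $\sigma^*(\epsilon)^2$ or more.

Let $L$ be a power of two. Let $A_\infty$ take values $a\in L^{-1}\mathbb Z$ with probabilities proportional to $e^{-\gamma|a|}$. Let $A$ be $A_\infty$ clipped to $[-R,R]$, for an integer $R$. Clipping preserves adjacency, so any $\epsilon$-DP mechanism $Q$ of $A$ is also $\epsilon$-DP in $A_\infty$.

Given $Q$, the posterior probabilities of adjacent values of $A_\infty$ differ by a factor of at most $e^{\epsilon+\gamma}$. Adding an independent uniform variable on $[0,1/L)$ gives a density with the same property. This density is an additive $(\epsilon+\gamma)$-DP noise. Hence

$$\operatorname{Var}(A_\infty\mid Q)\ge\sigma^*(\epsilon+\gamma)^2-\frac1{12L^2},$$

and so

$$\|A-\mathbb E[A\mid Q]\|\ge\Big(\sigma^*(\epsilon+\gamma)^2-\frac1{12L^2}\Big)^{1/2}-\|A-A_\infty\|.$$

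Take $\gamma$ small and then $L,R$ large. The right side approaches $\sigma^*(\epsilon)$. Replacing the finitely many prior probabilities by nearby rationals loses arbitrarily little.

Give both inputs this prior. The scheme's error is at most its supremum over input pairs, whereas $D^*$ can be made larger than any fixed number below $\sigma^*(\epsilon)^4$. After rescaling, Lemma 5 and Theorem 1 apply. ∎

## VI. Conclusion

For one-round schemes that decode linearly from at most $2\mathsf T$ nodes, any constant gain over the information-theoretic privacy–accuracy trade-off yields two-message semi-honest OT. This holds for multiplication and for every function of two independent inputs from fixed finite sets.

The reduction runs in polynomial time, but its constants grow very quickly as the gain shrinks, and it does not cover inverse-polynomial gains. It also relies on the owners encoding independently, so it does not cover interactive protocols. Finally, we have shown that OT is necessary. Whether OT alone suffices to beat the trade-off in one round remains open.
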